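# Strong convergence of the Solodov–Svaiter method in Banach spaces without uniform convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of Solodov and Svaiter finds a zero of a maximal monotone operator by following each inexact proximal step with a projection of the starting point onto two halfspaces. Its known extensions to Banach spaces assume uniform convexity on bounded sets. We remove this assumption, using the Bregman distance generated by the squared distance to the starting point. Suppose that a zero exists, the regularization parameters are bounded above, and the relative error tolerance is fixed below one. If the space is reflexive, smooth and locally uniformly convex, the iterates converge strongly to the nearest zero. Every reflexive space has an equivalent norm of this kind. For each positive tolerance, the three conditions on the space are also necessary for convergence for all operators and all admissible steps. For the auxiliary proximal points, the corresponding conditions are reflexivity, smoothness, strict convexity and the Kadec–Klee property. An example shows that convergence can fail if the squared norm is centred away from the starting point.

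**Key words.** proximal point algorithm – reflexive Banach spaces – local uniform convexity – strong convergence – relative error

## 1. Introduction

Let $X$ be a real Banach space and $T:X\rightrightarrows X^*$ a maximal monotone operator. We study the inclusion

$$0\in T(x),\tag{1}$$

and write $S=T^{-1}(0)$.

In a Hilbert space, the proximal point algorithm for (1) converges weakly [20], but not always strongly [12]. Solodov and Svaiter [22] added to each proximal step a projection of the starting point $x^0$ onto the intersection of two halfspaces, a device also found in [13, 2]. They proved that the iterates then converge strongly to the point of $S$ nearest to $x^0$. Their theorem requires $S\ne\emptyset$ and regularization parameters bounded above, and it allows any fixed relative error $\sigma<1$.

Kamimura and Takahashi [16] extended the exact method to uniformly convex and uniformly smooth spaces. Ohsawa and Takahashi [18] treated a version with metric resolvents in smooth uniformly convex spaces. Versions based on the Bregman distance

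$$D(y,x)=f(y)-f(x)-\langle f'(x),y-x\rangle$$

of a convex kernel $f$ are due to Bauschke and Combettes [3], Gárciga Otero and Svaiter [11], Reich and Sabach [19], and Combettes and Nguyen [6]. The inexact method of [11] is the closest to the one studied here. These Bregman versions are formulated in reflexive spaces, but their convergence proofs use the condition

$$D(y^k,x^k)\to0\quad\Longrightarrow\quad y^k-x^k\to0\qquad\text{for bounded sequences};\tag{2}$$

see, for instance, [6, Condition 3.1 and Theorem 3.2(iv)].

Condition (2) restricts the space. If $m=(y+z)/2$, then $D(y,m)+D(z,m)=f(y)+f(z)-2f(m)$. Hence (2) makes $f$ uniformly convex on a ball on which it is bounded. This bounds the height of $\delta$-separated dyadic trees in the ball, and so $X$ has an equivalent uniformly convex norm [10]. Some reflexive spaces have no such norm [7]. Shrinking projection methods can dispense with uniform convexity [17], but they retain all earlier halfspaces, so their subproblems grow without bound.

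We show that two halfspaces suffice. With bounded regularization parameters and $S\neq\emptyset$, the results are as follows.

* For the kernel $f=\frac12\|\cdot-x^0\|^2$, the theorem of [22] holds in every reflexive, smooth, locally uniformly convex space (Theorem 1 and Corollary 2). Every reflexive space can be renormed in this way [24, 1].
* For this kernel and any $\sigma\in(0,1)$, the theorem holds in no other Banach space. We also determine the spaces in which the auxiliary proximal points always converge strongly to a solution (Theorem 3).
* The centring at $x^0$ matters. The algorithm of [16], whose kernel is centred at the origin, can fail in a Fréchet smooth, locally uniformly convex renorming of $\ell^2$ (Theorem 4).

Theorem 1 also covers Gâteaux differentiable, supercoercive kernels that satisfy (2) and are bounded on bounded sets. It therefore contains the convergence theorems of [22] and [16]. We do not treat kernels with restricted domain.

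The earlier proofs use (2) to show that the steps tend to zero in norm. We study instead the Lagrange multipliers of the projections. They express one of the two halfspaces as a combination of all earlier cuts, and so allow us to use the monotonicity relations between different cuts.

Section 2 introduces the kernels and the error criterion, and Section 3 states the algorithm. Convergence is proved in Section 4. Section 5 contains the converse results, and Section 6 some final comments.

We write $\rightharpoonup$ for weak convergence and $J=\partial(\frac12\|\cdot\|^2)$ for the duality map. The space is *smooth* if its norm is Gâteaux differentiable away from $0$. It has the *Kadec–Klee property* if $z^k\rightharpoonup z$ and $\|z^k\|\to\|z\|$ imply $z^k\to z$. It is *locally uniformly convex* if, for unit vectors, $\|z^k+z\|\to2$ implies $z^k\to z$. Local uniform convexity implies strict convexity and the Kadec–Klee property.

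We shall need a form of the Debrunner–Flor lemma [8].

**Lemma 1.** *Let $\{y^i\}_{i\in I}$ be a nonempty bounded family in a reflexive space, and let $g_i$, $i\in I$, be continuous affine functions. Suppose that $\sum_iq_ig_i(\sum_jq_jy^j)\le0$ for every finitely supported probability vector $q$. Then the closed convex hull of the $y^i$ contains a point $z$ with $g_i(z)\le0$ for all $i$.*

*Proof.* For finite $I$, the minimax theorem gives

$$\min_p\max_q\sum_{i,j}q_ip_jg_i(y^j)=\max_q\min_p\sum_{i,j}q_ip_jg_i(y^j)\le0,$$

where $p,q$ range over probability vectors. Take $z=\sum_jp_jy^j$ for an optimal $p$. The general case follows by weak compactness. □

## 2. Inexact proximal point iterations

Fix $x^0\in X$. A *kernel* is a continuous convex function $f:X\to[0,\infty)$ with $f(x^0)=0$. We consider the following assumptions.

* **(A1)** $f$ is bounded on bounded sets, and $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.
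* **(A2)** $f$ is strictly convex and Gâteaux differentiable.
* **(A3)** If $z^k\rightharpoonup z$ and $f(z^k)\to f(z)$, then $z^k\to z$.
* **(A4)** For bounded sequences, $D(y^k,x^k)\to0$ implies $f(y^k)-f(x^k)\to0$.
* **(A5)** If $f(z^k)\to f(z)$ and $f((z^k+z)/2)\to f(z)$, then $z^k\to z$.

Assumption (A4) is our substitute for (2). For the main example it puts no restriction on the norm.

**Proposition 1.**

1. *Let $f=\frac12\|\cdot-x^0\|^2$. If $X$ is smooth, strictly convex and has the Kadec–Klee property, then (A1)–(A4) hold. If $X$ is smooth and locally uniformly convex, then (A1)–(A5) hold.*
2. *A Gâteaux differentiable kernel satisfying (A1) and (2) satisfies (A1)–(A5).*

*Proof.* In part 1, (A4) follows from

$$D(y,x)\ge\tfrac12\big(\|y-x^0\|-\|x-x^0\|\big)^2.$$

The other assertions follow directly from the hypotheses on the norm.

In part 2, condition (2) applied to constant sequences gives strict convexity. The hypothesis of (A3) gives $D(z^k,z)\to0$, so (2) applies. Since $f$ is Lipschitz on bounded sets, (2) implies (A4). Under the hypothesis of (A5), the midpoints $m^k=(z^k+z)/2$ are bounded and $D(z,m^k)\le f(z)+f(z^k)-2f(m^k)\to0$. Hence $m^k\to z$. □

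From here to the end of Section 4, **$X$ is reflexive and (A1)–(A4) hold**. Definition 1 and Algorithm 1 are worded so that they also make sense in an arbitrary Banach space and for a nonsmooth kernel.

Let $f^*$ be the conjugate of $f$, and set

$$\Delta(y,\eta)=f(y)+f^*(\eta)-\langle\eta,y\rangle\ge0.$$

This quantity is finite by (A1), and it vanishes exactly when $\eta\in\partial f(y)$. Also $\Delta(y,f'(x))=D(y,x)$. By the definition of $f^*$,

$$\langle\eta,d\rangle\le f(y+d)-f(y)+\Delta(y,\eta)\qquad(d\in X).\tag{3}$$

Thus $\eta$ stays bounded when $y$ and $\Delta(y,\eta)$ do. Replacing $d$ by $\pm td$ in (3), passing to the limit in $k$, and then letting $t\downarrow0$, we obtain Šmulian's implication

$$\Delta(z,\eta^k)\to0\quad\Longrightarrow\quad\eta^k\rightharpoonup f'(z).\tag{4}$$

For $\varepsilon\ge0$, the enlargement $T^\varepsilon(y)$ is the set of $v\in X^*$ such that $\langle v-u,y-z\rangle\ge-\varepsilon$ whenever $u\in T(z)$; see [5]. By maximality, $T^0=T$. The following criterion combines those of [21] and [23]; see also [11].

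**Definition 1.** Let $\xi\in X^*$, $\mu>0$ and $\sigma\in[0,1)$. A triple $(y,v,\varepsilon)$ is an *inexact solution with tolerance $\sigma$* of $0\in T(\cdot)+\mu(\partial f(\cdot)-\xi)$ if

$$v\in T^\varepsilon(y),\qquad\Delta(y,\xi-v/\mu)+\varepsilon/\mu\le\sigma^2\Delta(y,\xi).\tag{5}$$

Since $f$ is differentiable and supercoercive, $f'+T/\mu$ is surjective [6, Proposition 2.11]. So there is always an exact solution, for which the left side of the inequality in (5) is zero.

*Remark 1.* In a Hilbert space take $f=\frac12\|\cdot-x^0\|^2$, $\xi=x-x^0$ and $\varepsilon=0$. Then (5) reads $\|v+\mu(y-x)\|\le\sigma\mu\|y-x\|$. The criterion of [22] also accepts pairs with $\|v+\mu(y-x)\|\le\sigma\|v\|$. For such a pair with $v\ne0$, the angle between $v$ and $x-y$ is acute and has sine at most $\sigma$. The pair therefore satisfies (5) with $\mu$ replaced by

$$\mu'=\|v\|^2/\langle v,x-y\rangle\le\mu/(1-\sigma).$$

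Thus Definition 1 covers all the steps allowed in [22], and bounded parameters remain bounded.

To a triple with $v\in T^\varepsilon(y)$ we attach its *cut*, the affine function $h(z)=\langle v,z-y\rangle-\varepsilon$.

**Proposition 2.** *Let (5) hold, and put $\eta=\xi-v/\mu$ and $\gamma=\Delta(y,\xi)-\Delta(y,\eta)-\varepsilon/\mu$. Then $\gamma\ge(1-\sigma^2)\Delta(y,\xi)$ and*

$$h(z)/\mu=\Delta(z,\eta)-\Delta(z,\xi)+\gamma\qquad(z\in X).\tag{6}$$

*Proof.* The inequality restates (5). Both sides of (6) are affine in $z$ with slope $v/\mu$, and they agree at $z=y$. □

Next consider a bounded, finite or countable family of triples with $v^i\in T^{\varepsilon_i}(y^i)$ and cuts $h_i$. An *average* is a pair $\bar h=\sum_iq_ih_i$, $\bar y=\sum_iq_iy^i$, where $q$ is a probability vector. The next lemma is a form of the transportation formula [5] and of the usual ergodic argument [4].

**Lemma 2.** *Every average satisfies $\bar h\le0$ on $S$ and $\bar h(\bar y)\le0$. If $(\bar h_n,\bar y^n)$ are averages and $\bar h_n\to0$ pointwise, then every weak accumulation point of $\{\bar y^n\}$ belongs to $S$.*

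*Proof.* By the definition of the enlargement,

$$\bar h(z)\le\langle u,z-\bar y\rangle\qquad\text{whenever }u\in T(z).\tag{7}$$

Taking $u=0$ gives the first assertion. Let $\bar v$ be the slope of $\bar h$. Then (7) says that $\bar h(\bar y)\le\langle u-\bar v,z-\bar y\rangle$. If $\bar h(\bar y)>0$, maximality gives $\bar v\in T(\bar y)$, and the choice $(z,u)=(\bar y,\bar v)$ is contradictory.

Finally, by (7), a weak accumulation point $y$ of $\{\bar y^n\}$ satisfies $\langle u,z-y\rangle\ge0$ whenever $u\in T(z)$. Hence $0\in T(y)$. □

## 3. The algorithm

**Algorithm 1.** Fix $\sigma\in[0,1)$ and start from $x^0$ and $\xi^0=0$. Given $x^k$ and $\xi^k\in\partial f(x^k)$, select $\mu_k>0$ and an inexact solution $(y^k,v^k,\varepsilon_k)$, with tolerance $\sigma$, of

$$0\in T(\cdot)+\mu_k(\partial f(\cdot)-\xi^k).$$

Set

$$h_k(z)=\langle v^k,z-y^k\rangle-\varepsilon_k,\qquad H_k=\{z\mid h_k(z)\le0\},$$

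$$w_k(z)=\langle\xi^k,x^k-z\rangle,\qquad W_k=\{z\mid w_k(z)\le0\}.$$

Let $x^{k+1}$ minimize $f$ over $H_k\cap W_k$, and let $\xi^{k+1}\in\partial f(x^{k+1})$ satisfy the optimality condition

$$\langle\xi^{k+1},z-x^{k+1}\rangle\ge0\qquad(z\in H_k\cap W_k).$$

□

Under (A2), the minimizer is unique and $\xi^k=f'(x^k)$. In the setting of Remark 1, this is the algorithm of [22]. With exact steps and

$$f(x)=\tfrac12\|x\|^2-\langle Jx^0,x\rangle+\tfrac12\|x^0\|^2,\tag{8}$$

it is the algorithm of [16]. The projection has only two constraints, so its dual is a problem in two real variables. The next result records the role of these variables.

**Proposition 3.** *Algorithm 1 is well defined, whether or not $S$ is empty. For each $k$ there are $a_k,b_k\ge0$ such that*

$$w_{k+1}=a_kh_k+b_kw_k.\tag{9}$$

*In particular, $w_k$ is a nonnegative combination of $h_0,\dots,h_{k-1}$, and $S\subseteq H_k\cap W_k$.*

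*Proof.* We have $w_0=0$. Suppose that $w_k$ is a nonnegative combination of $h_0,\dots,h_{k-1}$. Then $H_k\cap W_k$ contains $H_0\cap\dots\cap H_k$. By Lemmas 1 and 2, the latter set is nonempty and contains $S$. Hence $x^{k+1}$ exists, by reflexivity and (A1).

The affine function $w_{k+1}$ is nonpositive on $H_k\cap W_k$. By Farkas' lemma, $w_{k+1}=a_kh_k+b_kw_k-c$ with $a_k,b_k,c\ge0$. Evaluation at $x^{k+1}$ gives $c=0$. □

## 4. Convergence analysis

Throughout this section, **$\{\mu_k\}$ is bounded above**. Let $\eta^k$ and $\gamma_k$ be the quantities of Proposition 2 at iteration $k$. We shall repeatedly use

$$0\le\Delta(z,\xi^k)=f(z)-f(x^k)+w_k(z).\tag{10}$$

The first results do not assume that (1) is solvable.

**Proposition 4.** *The sequence $\{f(x^k)\}$ is nondecreasing. If its limit $\rho$ is finite, then $\{x^k\},\{y^k\},\{\xi^k\},\{\eta^k\},\{v^k\}$ are bounded, and*

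$$\gamma_k\to0,\quad\Delta(y^k,\xi^k)\to0,\quad\Delta(y^k,\eta^k)\to0,\quad\varepsilon_k\to0,\quad f(y^k)\to\rho.$$

*Proof.* Apply (10) and (6) at $x^{k+1}\in H_k\cap W_k$:

$$f(x^{k+1})-f(x^k)\ge\Delta(x^{k+1},\xi^k)\ge\gamma_k\ge(1-\sigma^2)\Delta(y^k,\xi^k).$$

If $\rho<\infty$, this gives the first two limits, and (5) gives the next two.

By (A1) and (3), $\{x^k\}$ and $\{\xi^k\}$ are bounded. Then (10) at $z=y^k$ gives $f(y^k)\le M(1+\|y^k\|)$ for some $M$, so $\{y^k\}$ is bounded. By (3), $\{\eta^k\}$ is bounded, and hence so is $v^k=\mu_k(\xi^k-\eta^k)$. The last limit follows from (A4). □

At this point we do not know that $y^k-x^k\to0$. The following proposition replaces that information, and is the main step of the proof.

**Proposition 5.** *If $\rho<\infty$, there are $z\in X$ and an infinite set $K$ of indices such that*

$$f(z)\le\rho,\qquad\limsup_{k\in K}w_k(z)\le0,\qquad\limsup_{k\in K}h_k(z)\le0.\tag{11}$$

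*Proof.* Let $C_N$ be the closed convex hull of $\{y^i\mid i\ge N\}$. We begin with three observations.

(i) Any $z\in S$ with $f(z)\le\rho$ satisfies (11), by Proposition 3.

(ii) If $z^N\in C_N$ for all large $N$, then $\{z^N\}$ has weak accumulation points, and $f\le\rho$ at each of them. This follows from $f(y^k)\to\rho$ and the convexity and weak lower semicontinuity of $f$.

(iii) For any infinite $K$, the sets $\{z\mid\limsup_{k\in K}w_k(z)\le0\}$ and $\{z\mid\limsup_{k\in K}h_k(z)\le0\}$ are weakly closed. Indeed, both upper limits are convex Lipschitz functions of $z$, by Proposition 4.

For $N\le k$, put $B_{N,k}=b_N\cdots b_{k-1}$, with $B_{N,N}=1$. By (9),

$$w_k-B_{N,k}w_N\ \text{ is a nonnegative combination of }h_N,\dots,h_{k-1}.\tag{12}$$

*Case 1: $\{\xi^k\}$ has a norm convergent subsequence.* Choose $K$ along which $\xi^k$ converges in norm and $y^k\rightharpoonup z$. Along $K$,

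$$w_k(z)-w_k(y^k)=\langle\xi^k,y^k-z\rangle\to0.$$

Also $w_k(y^k)\to0$, by (10) and Proposition 4. Thus $w_k(z)\to0$ along $K$, and (10) gives $f(z)\ge\rho$. Lower semicontinuity gives $f(z)\le\rho$. By (A3), $y^k\to z$ along $K$. Hence $h_k(z)\to0$ along $K$, and (11) holds.

*Case 2: there is an infinite $K$ along which $B_{N,k}\to0$ for every $N$.* By Lemmas 1 and 2, there is $z^N\in C_N$ with $h_i(z^N)\le0$ for all $i\ge N$. By (12), $\limsup_{k\in K}w_k(z^N)\le0$. By (ii) and (iii), any weak accumulation point of $\{z^N\}$ satisfies (11).

Assume from now on that neither case occurs. Since Case 2 fails, there is $m$ with $b_k>0$ for all $k\ge m$, and the numbers $B_k=B_{m,k}$ are bounded away from zero. Write $w_m=\sum_{i<m}p_ih_i$ with $p_i\ge0$, and set $p_i=a_i/B_{i+1}$ for $i\ge m$. Then (9) gives

$$w_k=B_k\sum_{i<k}p_ih_i\qquad(k\ge m).\tag{13}$$

*Case 3: $\sum_ip_i=\infty$.* Form the averages of the first $k$ cuts with weights proportional to $p_i$. Since $w_k/B_k$ is pointwise bounded, the averaged cuts tend to zero pointwise. By Lemma 2, a weak accumulation point $z$ of the averaged points belongs to $S$. Convexity, $f(y^i)\to\rho$ and $\sum_ip_i=\infty$ give $f(z)\le\rho$. Now (i) applies.

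*Case 4: $P=\sum_ip_i<\infty$.* By (13), $\xi^k=-B_k\sum_{i<k}p_iv^i$, and the series $\sum_ip_iv^i$ converges in norm. Since Case 1 fails, $B_k\to\infty$. Dividing (13) by $B_k$ and passing to the limit, we get

$$\sum_{i=0}^\infty p_ih_i\equiv0.\tag{14}$$

Let $R_k=\sum_{i\ge k}p_i$. All $R_k$ are positive, because otherwise $\xi^k=0$ for large $k$ and Case 1 would occur. Introduce the tail averages

$$\hat h_k=R_k^{-1}\sum_{i\ge k}p_ih_i,\qquad\hat y^k=R_k^{-1}\sum_{i\ge k}p_iy^i\in C_k.$$

By (13) and (14),

$$w_k=-t_k\hat h_k,\qquad t_k=B_kR_k>0\qquad(k\ge m).\tag{15}$$

Since $\|\xi^k\|\le t_k\sup_i\|v^i\|$ and Case 1 fails, $\inf_kt_k>0$. If $\{t_k\}$ is unbounded, then $\hat h_k\to0$ pointwise along a subsequence, and Lemma 2, (ii) and (i) finish the proof. So assume that $\{t_k\}$ is bounded.

Let $I=\{i\mid p_i>0\}$. We claim that the monotonicity inequality is reversed on $I$:

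$$\langle v^i-v^j,y^i-y^j\rangle\le0\qquad(i,j\in I).\tag{16}$$

Put $\bar y=P^{-1}\sum_lp_ly^l$ and take distinct $i,j\in I$. For small $|s|$, adding $s$ to the $i$th entry of $p/P$ and subtracting $s$ from the $j$th gives a probability vector. By (14), the corresponding average is $\big(s(h_i-h_j),\ \bar y+s(y^i-y^j)\big)$. Lemma 2 gives

$$s(h_i-h_j)(\bar y)+s^2\langle v^i-v^j,y^i-y^j\rangle\le0.$$

Adding the inequalities for $s$ and $-s$ proves (16).

The functions $g_i(z)=\langle v^i,y^i-z\rangle$, $i\in I$, now satisfy the hypothesis of Lemma 1, since

$$\sum_{i,j}q_iq_jg_i(y^j)=\tfrac12\sum_{i,j}q_iq_j\langle v^i-v^j,y^i-y^j\rangle\le0.$$

Hence for each $N$ there is $z^N\in C_N$ with $h_i(z^N)\ge-\varepsilon_i$ for all $i\in I$, $i\ge N$. By (15), for $k\ge\max\{N,m\}$,

$$w_k(z^N)\le t_k\sup_{i\ge k}\varepsilon_i,$$

and the right side tends to zero.

Let $z$ be a weak accumulation point of $\{z^N\}$. By (ii) and (iii), $f(z)\le\rho$ and $\limsup_kw_k(z)\le0$. On the other hand, (10) gives $w_k(z)\ge f(x^k)-\rho$. Thus $w_k(z)\to0$, and so $\hat h_k(z)\to0$ by (15). Since $\hat h_k(z)$ is an average of the numbers $h_i(z)$, $i\ge k$, it follows that $\liminf_kh_k(z)\le0$. A subsequence realizing this lower limit gives (11). □

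**Proposition 6.** *If $\rho<\infty$ and (11) holds, then $h_k\to0$ pointwise along $K$. Every weak accumulation point $y$ of $\{y^k\}_{k\in K}$ satisfies $y\in S$ and $f(y)\le\rho$.*

*Proof.* It suffices to prove the first assertion along each subsequence of $K$ on which $\mu_k$ has a limit $\mu$. If $\mu=0$, then $v^k=\mu_k(\xi^k-\eta^k)\to0$, and the assertion follows from Proposition 4.

Let $\mu>0$. By (10) and (11), $\Delta(z,\xi^k)\to0$. By (6),

$$0\le\Delta(z,\eta^k)=h_k(z)/\mu_k+\Delta(z,\xi^k)-\gamma_k.$$

Together with (11), this shows that $\Delta(z,\eta^k)\to0$ and $h_k(z)\to0$. By (4), both $\xi^k$ and $\eta^k$ converge weakly to $f'(z)$, so $v^k\rightharpoonup0$. Hence $h_k(x)=h_k(z)+\langle v^k,x-z\rangle\to0$ for every $x$.

The second assertion follows from Lemma 2 and $f(y^k)\to\rho$. □

Propositions 5 and 6 give the following.

**Corollary 1.** *If $\rho<\infty$, then $S$ contains a point $y$ with $f(y)\le\rho$.*

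### 4.1. The case $S\ne\emptyset$

The set $S$ is closed and convex, so $f$ has a unique minimizer $x^*$ on it.

**Theorem 1.** *Let $X$ be reflexive, let $f$ satisfy (A1)–(A4), and let $S\ne\emptyset$. In every run of Algorithm 1 with $\{\mu_k\}$ bounded above,*

$$y^k\to x^*\ \text{ strongly},\qquad v^k\rightharpoonup0,\qquad f(x^k)\uparrow f(x^*).$$

*If (A5) also holds, then $x^k\to x^*$ strongly.*

*Proof.* Since $x^*\in H_k\cap W_k$ for all $k$, we have $\rho\le f(x^*)$. Corollary 1 gives $\rho=f(x^*)$. Therefore (11) holds with $z=x^*$ and with $K$ the set of all indices.

By Proposition 6, $v^k\rightharpoonup0$, and every weak accumulation point of $\{y^k\}$ minimizes $f$ on $S$. Thus $y^k\rightharpoonup x^*$. Since $f(y^k)\to f(x^*)$, the convergence is strong by (A3).

The midpoint of $x^k$ and $x^*$ belongs to $W_k$. By (10) and convexity,

$$f(x^k)\le f\big((x^k+x^*)/2\big)\le f(x^*).$$

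Under (A5), it follows that $x^k\to x^*$. □

Proposition 1 now yields the result for the squared distance.

**Corollary 2.** *Let $X$ be reflexive, smooth and strictly convex, with the Kadec–Klee property. Let $f=\frac12\|\cdot-x^0\|^2$, $S\ne\emptyset$ and $\sup_k\mu_k<\infty$. Then $\{y^k\}$ converges strongly to the point of $S$ nearest to $x^0$. If $X$ is locally uniformly convex, so does $\{x^k\}$.*

Every reflexive space has an equivalent norm that is smooth and locally uniformly convex [24, 1]. After this renorming, both conclusions hold in any reflexive space.

### 4.2. The case $S=\emptyset$

**Theorem 2.** *Let $X$ be reflexive, let $f$ satisfy (A1)–(A4), and let $S=\emptyset$. Then Algorithm 1 is well defined, and $\|x^k\|\to\infty$ whenever $\{\mu_k\}$ is bounded above.*

*Proof.* The first assertion is in Proposition 3. By Corollary 1, $f(x^k)\to\infty$, and $f$ is bounded on bounded sets. □

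## 5. Necessity of the assumptions

### 5.1. The assumptions on the space

Let $X$ be an arbitrary real Banach space, fix $\sigma$, and use the kernel $f=\frac12\|\cdot-x^0\|^2$. We say that *the iterates always converge* if the following holds for every $x^0$ and every maximal monotone $T$ with $S\ne\emptyset$: Algorithm 1 is well defined, and in each run with bounded $\{\mu_k\}$ the sequence $\{x^k\}$ converges strongly to a point of $S$. We say that *the proximal points always converge* if the same holds for $\{y^k\}$.

**Theorem 3.** *Let $\sigma\in(0,1)$.*

1. *The iterates always converge if and only if $X$ is reflexive, smooth and locally uniformly convex.*
2. *The proximal points always converge if and only if $X$ is reflexive, smooth, strictly convex and has the Kadec–Klee property.*

*Proof.* Sufficiency is Corollary 2. For necessity take $x^0=0$, so that

$$\Delta(y,\eta)=\tfrac12\|y\|^2+\tfrac12\|\eta\|^2-\langle\eta,y\rangle.$$

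The derivations of (6) and (9) remain valid for every step that can be carried out. The runs constructed below have $\mu_k=1$ and $\varepsilon_k=0$.

*Reflexivity.* If $X$ is not reflexive, James' theorem [15] gives a unit functional $j$ that does not attain its norm. Let

$$T(z)=(\langle j,z\rangle-1)j.\tag{17}$$

Consider any inexact solution at $k=0$. If $y^0=0$, then (5) forces $v^0=0$ and $\varepsilon_0=0$, contrary to $0\notin T(0)$. Thus $\gamma_0>0$, and (6) gives $0\notin H_0$. Since $H_0$ contains the hyperplane $S$, it has the form $\{z\mid\langle j,z\rangle\ge c\}$ with $c>0$. This set has no point of least norm, so $x^1$ does not exist.

From now on, $X$ is reflexive.

*Smoothness.* Suppose that a unit vector $e$ has distinct norming functionals $j,j'$. Let $T=\partial g$, where

$$g(z)=\max\{-\langle j,z-e\rangle,\ \langle j-j',z-e\rangle,\ -1\}.$$

The functionals $j$ and $j-j'$ are linearly independent, so $\min g=-1<g(e)$. Take $y^k=e$ for all $k$, with $v^0=-j$ and $v^k=j-j'$ for $k\ge1$. These are exact steps of a run with $x^k=e$ and $\xi^k=j$ for all $k\ge1$. Both sequences stay at $e\notin S$.

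In the remaining constructions, $e$ is a unit vector and $j$ is a unit functional with $\langle j,e\rangle=1$. We say that a run is *on the axis at $s$* if $x^k=se$ and $\xi^k=sj$, with $0\le s<1$. Every run starts on the axis at $0$.

*Strict convexity and the Kadec–Klee property in part 2.* If either fails, we can choose $e$, $j$ and unit vectors $u_n$ such that $\langle j,u_n\rangle\to1$ and $\inf_n\|u_n-e\|>0$. Use the operator (17). On the axis at $s$, put

$$c=(1+s)/2,\qquad y=cu/\langle j,u\rangle,\qquad v=(c-1)j,$$

where $u=e$ or $u=u_n$. Then $v=T(y)$ and

$$\Delta(y,sj-v)=\tfrac12c^2\big(\langle j,u\rangle^{-2}-1\big),\qquad\Delta(y,sj)\ge\tfrac12(c-s)^2.$$

So (5) holds for $u=e$, and for $u=u_n$ with $n$ large. In both cases $H_k=\{z\mid\langle j,z\rangle\ge c\}$, and the run can continue on the axis at $c$. Alternating the two choices gives a sequence $\{y^k\}$ that does not converge strongly.

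*Local uniform convexity in part 1.* Suppose that $e,z_n$ are unit vectors with $\|e+z_n\|\to2$ and $\inf_n\|z_n-e\|>0$. Put $u_n=(e+z_n)/\|e+z_n\|$. Norming functionals of $u_n$ take values tending to $1$ at $e$. Rescaling them and passing to a subsequence, we obtain $\zeta_n\in X^*$, $\delta>0$ and $\beta\le1$ such that

$$\langle\zeta_n,e\rangle=1,\qquad\langle\zeta_n,u_n\rangle=\|\zeta_n\|\to1,\qquad\|u_n-e\|\ge\delta,\qquad\langle j,u_n\rangle\to\beta.$$

Let $T=\partial g$, where $g(ce)=\frac12(c-1)^2$ and $g=+\infty$ off the line $\mathbb Re$. Then $S=\{e\}$ and $T(ce)=\{v\mid\langle v,e\rangle=c-1\}$.

Given $\xi=\xi^k$ with $p=\langle\xi,e\rangle\in[0,1)$, put $c=(1+p)/2$. For any $\eta$ with $\langle\eta,e\rangle=c$, the pair $y=ce$, $v=\xi-\eta$ lies in the graph of $T$. It satisfies (5) provided that

$$\|\eta\|^2-c^2\le\sigma^2(1-p)^2/4.\tag{18}$$

When $\langle\zeta,e\rangle=1$, call the choice $\eta=\xi+(1-c)\zeta$ a *$\zeta$-step*. It gives $H_k=\{z\mid\langle\zeta,z\rangle\ge c\}$. If $\zeta$ attains its norm at a unit vector $u$ and $cu/\|\zeta\|\in W_k$, we may take

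$$x^{k+1}=cu/\|\zeta\|,\qquad\xi^{k+1}=c\zeta/\|\zeta\|^2.\tag{19}$$

A $j$-step moves along the axis from $s$ to $(1+s)/2$. We may therefore assume that the run is on the axis at some $s>0$, with $s>\beta$ if $\beta<1$.

We claim that, for large $n$, at most one further step leads to a functional $\xi=\xi(n)$ such that

$$\|\xi\|\to r,\qquad\langle\xi,e\rangle\to r,\qquad\langle\xi,u_n\rangle\to r\qquad(n\to\infty)\tag{20}$$

for some $r\in[s,1)$. If $\beta=1$, this already holds with $\xi=sj$ and $r=s$.

If $\beta<1$, take $\eta=c\zeta_n$ with $c=(1+s)/2$. This satisfies (18) for large $n$. We have

$$w_k(z)=s(s-\langle j,z\rangle),\qquad h_k(z)+w_k(z)=c(r-\langle\zeta_n,z\rangle),$$

where $r=c-s+s^2/c\in(s,c)$. Put $\nu=\|x^{k+1}\|=\|\xi^{k+1}\|$. The second identity and $e\in H_k\cap W_k$ give $r/\|\zeta_n\|\le\nu\le1$. Comparing slopes and constant terms in (9), we find $\alpha\ge0$ and $\lambda\in\mathbb R$, depending on $n$, with

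$$\xi^{k+1}=\alpha\zeta_n+\lambda j,\qquad\nu^2=\alpha r+\lambda s.$$

Evaluating $\xi^{k+1}$ at $e$ and $u_n$ gives $\alpha+\lambda\le\nu$ and $\alpha+\lambda\langle j,u_n\rangle\le\nu$. Subtract from each of these the relation $\alpha+\lambda s/r=\nu^2/r\ge\nu/\|\zeta_n\|$. This yields

$$\max\big\{\lambda(1-s/r),\ \lambda(\langle j,u_n\rangle-s/r)\big\}\le1-1/\|\zeta_n\|.$$

Since $\beta<s/r<1$, it follows that $\lambda\to0$. Consequently $\nu-\alpha\to0$, then $\nu\to r$, and finally $\xi^{k+1}-r\zeta_n\to0$. This proves (20).

From the state (20), take a $\zeta_n$-step. As $n\to\infty$, its parameter $c$ tends to $c_1=(1+r)/2$, and

$$c\le\|\eta\|\le\|\xi\|+(1-c)\|\zeta_n\|\to c_1.$$

So (18) holds for large $n$. Moreover, $\langle\xi,cu_n/\|\zeta_n\|\rangle\to rc_1>r^2=\lim\|\xi\|^2$. Hence (19) applies, and the new iterate is a positive multiple of $u_n$.

The norm of the new functional and its value at $e$ both tend to $c_1$. The same two estimates, with $(c_1,j,e)$ in place of $(r,\zeta_n,u_n)$, show that a $j$-step is now admissible for large $n$. It returns the run to the axis, at a parameter in $(s,1)$.

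Repeat this excursion indefinitely. The norms $\|x^k\|$ are nondecreasing and eventually positive. The direction $x^k/\|x^k\|$ equals $e$ infinitely often, and is at distance at least $\delta$ from $e$ infinitely often. So $\{x^k\}$ does not converge strongly. □

### 5.2. The assumption on the kernel

In a smooth, locally uniformly convex space, the kernel (8) satisfies (A1)–(A3) and (A5). We show that this is not enough. The norm will be built by the standard technique of locally finite sums; see [9].

**Lemma 3.** *Let $(E,|\cdot|)$ be a Hilbert space, let $\{z_i\}_{i\ge1}$ be bounded, and let $\zeta_i\rightharpoonup0$. Suppose that $\langle\zeta_i,z_i\rangle=1$ and $\sup_{l\ne i}|\langle\zeta_i,z_l\rangle|<1$ for each $i$. Then $E$ has an equivalent Fréchet smooth, locally uniformly convex norm with $\|z_i\|=1$ and $Jz_i=\zeta_i$ for all $i$.*

*Proof.* Define coercive quadratic forms

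$$Q_0(x)=\theta_0|x|^2,\qquad Q_i(x)=\langle\zeta_i,x\rangle^2+\theta_i|x-\langle\zeta_i,x\rangle z_i|^2\quad(i\ge1).$$

Choose $\kappa_i\in[\frac12,1)$ and positive $\theta_i\to0$ so that $Q_i(z_l)\le\kappa_i$ whenever $l\ne i$. Put

$$\Phi(x)=\sum_{i\ge0}\left(\frac{\max\{Q_i(x)-\kappa_i,0\}}{1-\kappa_i}\right)^2.$$

The $Q_i$ tend to zero pointwise and are uniformly Lipschitz on bounded sets. Hence the sum is locally finite, and $\Phi$ is even, convex and $C^1$. The set $\{\Phi\le1\}$ is a bounded neighbourhood of $0$. Take it as the new unit ball.

On the unit sphere, $\langle\Phi'(x),x\rangle\ge\Phi(x)=1$. By the implicit function theorem, the norm is $C^1$ away from $0$, and its derivative at a unit vector $x$ is a positive multiple of $\Phi'(x)$. At $z_i$ only the $i$th term contributes, with $Q_i(z_i)=1$ and $Q_i'(z_i)=2\zeta_i$. Thus $\|z_i\|=1$ and $Jz_i=\zeta_i$.

Let $x,x_n$ be unit vectors with $\|x+x_n\|\to2$. Since $Q_i(x)>\kappa_i$ for some $i$, the function $\Phi$ is strongly convex and Lipschitz on a ball about $x$. For fixed small $t>0$, the points $x+t(x_n-x)$ and $x+2t(x_n-x)$ lie in the concentric ball of half the radius. Their norms tend to $1$, so their $\Phi$-values tend to $1=\Phi(x)$. Strong convexity gives $x_n\to x$. □

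**Theorem 4.** *There are an equivalent Fréchet smooth, locally uniformly convex norm on $\mathbb R\times\ell^2$, a maximal monotone $T$ with $S\ne\emptyset$, and a run of Algorithm 1 with kernel (8), exact steps and $\mu_k\le1$, in which neither $\{x^k\}$ nor $\{y^k\}$ converges strongly. Moreover, $\{x^k\}$ converges weakly to a point outside $S$.*

*Proof.* We use a spiral through the coordinate planes, in the spirit of [14]. Let $\{e_n\}_{n\ge1}$ be the standard basis of $\ell^2$. Divide the quarter circle from $e_n$ to $e_{n+1}$ into $250\cdot2^n$ equal arcs, and list all division points in order as $u_1=e_1,u_2,\dots$. Then $u_k\rightharpoonup0$, and the squared arc lengths sum to less than $1/100$. Define

$$r_1=u_1,\qquad r_{k+1}=\langle r_k,u_{k+1}\rangle u_{k+1},\qquad t_k=-1-|r_k|^2.$$

The numbers $q_k=|r_{k+1}-r_k|^2=|r_k|^2-|r_{k+1}|^2$ sum to less than $1/100$, so $0.99\le|r_k|^2\le1$. Let $\tau_k\in(0,q_k/4]$ be the positive root of

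$$|r_k|^2\tau^2-t_{k+1}\tau=q_k/4,\tag{21}$$

and put

$$d_k=\tau_kr_k+\tfrac12(r_{k+1}-r_k),\qquad s_k=r_k+d_k.$$

The vector $s_k$ is a positive combination of $r_k$ and $r_{k+1}$, and $0.99\le|s_k|\le2$.

The vector $r_{k+1}-r_k$ is a positive multiple of the forward tangent at $u_{k+1}$ to the arc from $u_k$ to $u_{k+1}$. Its inner product with $u_l$ is therefore nonnegative for all $l>k$. Since all $\langle u_k,u_l\rangle\ge0$, we obtain

$$\langle d_k,s_l\rangle\ge0\qquad(l>k).\tag{22}$$

*The norm.* We prescribe, for $k\ge1$,

$$\begin{aligned}x^0&=(-9,0),&Jx^0&=(-1,0),\\x^k&=(t_k,r_k),&Jx^k&=(0,r_k),\\y^k&=(0,s_k),&Jy^k&=(\tau_k,s_k).\end{aligned}$$

Divide these pairs by $3$, $|r_k|$ and $|s_k|$, respectively. The resulting points are bounded, the functionals are weakly null, and each functional equals $1$ at its own point.

It remains to check the cross terms in Lemma 3. Those involving the first pair have absolute value at most $0.7$. Each other cross term is the inner product of two distinct members of $\{u_k,\,s_k/|s_k|\}_{k\ge1}$, plus a number in $[-0.01,0]$. These members lie on the spiral, finitely many on each quarter circle. So the inner products of a fixed member with the others are nonnegative and bounded away from $1$. Lemma 3 now provides a norm with the prescribed values of $J$.

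*The projections.* Put $y^0=x^1$ and $\ell_k(z)=\langle Jx^k-Jy^k,z-y^k\rangle$. For $k\ge1$ we have $\xi^k=Jx^k-Jx^0=(1,r_k)$, and

$$w_k(z)=-1-\langle(1,r_k),z\rangle.$$

Thus $\ell_0=w_1$ and $w_k(x^{k+1})=0$. Equation (21) says that $\ell_k(x^{k+1})=0$. Since $\langle d_k,r_{k+1}\rangle=\tau_k|r_{k+1}|^2$, it follows that, for $k\ge1$,

$$\ell_k(z)=-\tau_k-\langle(\tau_k,d_k),z\rangle,\qquad w_{k+1}=2\ell_k+(1-2\tau_k)w_k.\tag{23}$$

Hence, for every $k\ge0$,

$$x^{k+1}\in\{\ell_k\le0\}\cap W_k\subseteq W_{k+1}.$$

As $x^{k+1}$ minimizes $f$ on $W_{k+1}$, it also minimizes $f$ on $\{\ell_k\le0\}\cap W_k$.

*The operator.* By (22), (23) and $\ell_0=w_1$, we have $\ell_k(0)<0$ and $\ell_k(y^l)<0$ for all $l>k\ge0$. Choose $\mu_l\in(0,1]$ successively so small that

$$\mu_k\ell_k(y^l)+\mu_l\ell_l(y^k)\le0\qquad(k<l),$$

and set $v^k=\mu_k(Jx^k-Jy^k)$. The pairs $(y^k,v^k)$, together with $(0,0)$, then form a monotone set. Let $T$ be a maximal monotone extension of it. Then $0\in S$, and the sequences above form a run with exact steps and cuts $h_k=\mu_k\ell_k$.

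Finally, $y^k\rightharpoonup0$ and $x^k\rightharpoonup(t_\infty,0)$, where $t_\infty=\lim_kt_k\le-1.99$. Neither convergence is strong, since $|r_k|,|s_k|\ge0.99$. The weak limit of $\{x^k\}$ is not in $S$, because $\ell_0(t_\infty,0)=-1-t_\infty>0$. □

## 6. Concluding remarks

For the kernel $\frac12\|\cdot-x^0\|^2$ and a positive tolerance, the strong convergence theorem of [22] holds exactly in the reflexive, smooth, locally uniformly convex spaces. No further halfspaces and no decay of the tolerance are needed. Theorem 4 shows that (A4) cannot be deleted from Theorem 1.

Two questions are left open. The necessity of the convexity and Kadec–Klee conditions in Theorem 3 was proved with inexact steps, and we have not characterized the spaces for $\sigma=0$. The example in Theorem 4 relies on choosing $\mu_k$ small, so it does not decide what happens for the kernel (8) when $\mu_k$ is constant.
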